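# Spectral Norms Alone Give Subexponential Sample Complexity for Deep Click-Through Rate Models under Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep click-through rate (CTR) models embed a user's clicked items and feed them to a ReLU network. Zhou et al. bounded the generalization error of such a model by the envelope radius of its interest domains and the spectral norms of its layers. Their bound is independent of width, but it needs exponentially many samples in the input dimension. This is unavoidable for any argument that uses only the Lipschitz constant. We show that the networks themselves escape this exponential cost. (i) At every fixed depth, norm bound and accuracy, $e^{o(n)}$ samples suffice in dimension $n$, for all widths and all data distributions. The result extends to learned embedding tables and gives agnostic learning in time $e^{o(n)}$. (ii) Every such network can be evaluated from an arbitrarily small random fraction of its input, with arbitrarily small bias and with variance independent of dimension and width.

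## 1 Introduction

An Embedding&MLP model maps a user's clicks and a target item to vectors, then applies a multilayer perceptron (MLP). Such models overfit easily, and Zhou et al. [1] asked which quantities govern their generalization.

Their answer involves the radius $R$ of each interest domain in embedding space and a bound $L$ on the product of the spectral norms. Suppose a sample contains $m$ items, each embedded in $\mathbb R^d$, and follows one of $J$ interest patterns. Put $B=LR\sqrt m$. For their bound to fall below $\varepsilon$, the sample size must be at least of order

$$J\,\big(2B\sqrt d/\varepsilon\big)^{dm}. \tag{1}$$

Thus each additional click multiplies the required amount of data, even when the embeddings are so tightly aggregated that $B=1$.

The proof of (1) treats the MLP as an arbitrary Lipschitz function. An MLP of unlimited width might really be that complex. With only spectral norms controlled, its hidden layers could conceivably send exponentially many well-chosen histories to independent directions, after which their labels could be memorized.

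We prove that this cannot happen at any fixed depth. Our contributions are as follows.

- **Generalization.** For fixed depth, $B$ and $\varepsilon$, we replace (1) by $Je^{o(dm)}$. For learned tables of unrestricted dimension with $H$ items per domain, $JH^{o(m)}$ samples suffice. Clicks may depend on each other in any way.
- **Structure.** We construct a nearly unbiased estimator of every hidden layer that reads only a $\delta$ fraction of the history, for any $\delta>0$. Its variance bound is independent of $m$, $d$ and the widths.
- **Approximation and learning.** These networks have approximate degree $o(n)$ on the cube and are agnostically learnable in time $e^{o(n)}$ under every distribution.

Section 2 reviews earlier work. Section 3 states the generalization theorem, Section 4 presents the estimator, Section 5 gives applications, and Section 6 concludes. Proofs are in the appendices.

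## 2 Related Work

**Generalization.** The bound of [1] uses the robustness framework of Xu and Mannor [2], which pays for a cover of the input space; see also [3]. Other norm-based bounds need Frobenius or $(2,1)$ norms, which can grow with width while spectral norms stay fixed [4, 5]. The recent width-independent bound [6] also assumes Frobenius control. Vardi, Shamir and Srebro [7] proved that spectral norms alone cannot give ReLU bounds independent of both width and dimension. They obtained such bounds for one smooth hidden layer and for deep power activations. We know of no earlier distribution-free bound for ReLU networks of general fixed depth that uses only spectral norms and is subexponential in the dimension.

**Approximation and learning.** Limits on the expressive power of norm-constrained networks appear in [8, 9]. Goel et al. [10] learn shallow ReLU networks by approximating the activation with polynomials. That idea is our prototype in Section 3.4. Our learning algorithm is the $L_1$ regression of Kalai et al. [11].

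**Subsampling.** Trading variance for bias when estimating an absolute value is classical [12]. Our estimator borrows its mechanism from quantum walks on subsets [13, 14]: a stored sample can be made to act like a fresh one while only a small part of it is replaced. We implement this with Chebyshev polynomials of a Markov chain, which are also a classical tool [15]. The new step is a ReLU estimate whose bias and standard deviation are both proportional to the standard deviation of its input. This lets it pass through arbitrarily wide layers.

## 3 Theoretical Analysis

### 3.1 Notation

| Expression | Meaning |
|---|---|
| $m,\ d,\ n=dm$ | Items per sample, embedding dimension, input dimension |
| $N_z,\ H,\ J$ | Number of domains, items per domain, interest patterns |
| $R,\ L$ | Bounds on the envelope radius and the product of spectral norms |
| $N$ | Number of training samples |
| $\exp^{(j)},\ \log^{(j)}$ | The $j$-fold iterates, equal to the identity for $j=0$ |

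We write $|\cdot|$ for the Euclidean norm, $\|W\|$ for the spectral norm, and $\sigma(u)=\max(u,0)$, applied coordinatewise. The letter $C$ denotes absolute constants, and $C_k$ constants depending only on $k$.

**Definition 1.** A $D$-layer MLP computes

$$h^0=x,\qquad h^j=\sigma(W_jh^{j-1}+b_j)\quad(1\le j<D),\qquad f=W_Dh^{D-1}+b_D\in\mathbb R .$$

Widths and biases are arbitrary. The map $h^k$ is a *normalized $k$-layer map* if $\|W_1\|,\dots,\|W_k\|\le1$. The MLP is *normalized* if all its matrices have norm at most $1$.

By positive homogeneity, an MLP with $\prod_j\|W_j\|\le L$ is $L$ times a normalized MLP.

**Envelope radius.** An embedding table $E$ has envelope radius at most $R$ if every interest domain $z$ has a center $c_z$ with $|E(a)-c_z|\le R$ for all its items $a$. The centers are unrestricted.

**Generalization error.** The input is $x=(E(a_1),\dots,E(a_m))$. As in [1], the loss is $l=|\mathrm{sigmoid}(f(x))-y|$. Define

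$$\mathrm{Gap}=\sup\Big|\mathbb E\,l-\frac1N\sum_{i=1}^N l_i\Big|.$$

The supremum is over all $D$-layer MLPs with $\prod_j\|W_j\|\le L$ and all tables of envelope radius at most $R$. It therefore covers end-to-end training.

### 3.2 User Behavior Modeling

**Assumption 1.** There are $N_z$ interest domains, possibly overlapping, each with at most $H\ge2$ items. A sample consists of a pattern $(z_1,\dots,z_m)$ from a fixed set of $J$ patterns, an item $a_i$ from domain $z_i$ for each $i$, and a label $y\in\{0,1\}$. Their joint law is arbitrary. The $N$ training samples are independent draws from this law.

The interest delay model of [1] is the case $m=Tp+1$ and $J=N_SN_z$, with items independent given the pattern. We do not need that independence. One can also put all items in one domain, which gives $J=1$.

### 3.3 Analysis of Generalization Error Bound

**Theorem 1.** Fix $D\ge3$, $B\ge1$ and $\varepsilon,\delta\in(0,1)$, and set

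$$m_0=\exp^{(D-3)}\!\Big(C_D\big(B/(\varepsilon\delta)\big)^{16}\Big).$$

Suppose Assumption 1 holds and $LR\sqrt m\le B$. Then $\mathbb E\,\mathrm{Gap}\le\varepsilon$ in each of the following cases.

1. Tables of every dimension are allowed, $m\ge m_0$, and $N\ge JH^{\delta m}$.
2. Tables have dimension $d$, $dm\ge m_0$, and
$$N\ge Je^{\delta dm}+8\varepsilon^{-2}N_zHd\log(6B/\varepsilon).$$
If the table is fixed in advance, the second term can be dropped and $H$ may be infinite.

By McDiarmid's inequality, $\mathrm{Gap}\le\varepsilon+\sqrt{\log(1/\eta)/(2N)}$ with probability at least $1-\eta$.

For fixed $D$, $B$ and $\varepsilon$, solving for $\delta$ shows that a fixed table needs only

$$N=J\exp\!\Big(O\big(n/(\log^{(D-3)}n)^{1/16}\big)\Big)=Je^{o(n)}$$

samples. Taking $m=J=1$ gives the statement for an arbitrary distribution on a Euclidean ball.

### 3.4 Prototype and Discussion

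Theorem 1 cannot be deduced from the Lipschitz constant.

**Proposition 1.** Let $J=d=1$, $H=2$ and $LR\sqrt m\ge1$. There are a fixed table and a distribution for which the class of all $L$-Lipschitz logits has expected gap at least $0.06$ whenever $N\le e^{m/8}/2$.

We will instead show that a hidden layer is close to a map whose coordinates lie in one fixed function space of subexponential dimension.

For the first layer this is easy. By Jackson's theorem, a neuron $\sigma(\langle w_j,x\rangle+b_j)$ is within $C|w_j|/r$ of a polynomial of degree $r$ on the unit ball. Since $\sum_j|w_j|^2\le n$, degree $C\sqrt n/\beta$ approximates the whole layer within $\beta$. For $D=3$, Lemma 5 below then improves $e^{\delta dm}$ to $(2n)^{CB\sqrt n/\varepsilon}$.

This prototype cannot be iterated. The second layer sees an input of effective dimension about $n^{\sqrt n}$, so the same argument asks for a degree far above $n$. We need a description of a layer that does not refer to its dimension.

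## 4 Method

### 4.1 Subsampled Estimators

Split the input into blocks $x=(x_1,\dots,x_m)$ of arbitrary dimensions. Let $\mu_q$ be the law of a set $S\subseteq[m]$ containing each position independently with probability $q$.

**Definition 2.** A *rate-$q$ estimator* is a vector-valued function $\varphi(S,x)$ that depends on $x$ only through $x_S=(x_i)_{i\in S}$. Its mean and its standard deviation $\mathrm{sd}(\varphi)=(\mathbb E|\varphi-\mathbb E\varphi|^2)^{1/2}$ are taken over $S\sim\mu_q$, with $x$ fixed.

**Theorem 2.** Let $k\ge1$ and $\varepsilon,\delta\in(0,1)$, and put $K=\exp^{(k)}(C_k\delta^{-3}\varepsilon^{-6})$. Every normalized $k$-layer map $h$ has a rate-$\delta$ estimator $\psi$ such that, for every $x$,

$$|\mathbb E\,\psi(S,x)-h(x)|\le\varepsilon|x|,\qquad \mathrm{sd}(\psi(\cdot,x))\le K|x|.$$

**Corollary 1.** If $m\ge\exp^{(k-1)}(C_k\delta^{-4}\varepsilon^{-6})$, then $h$ is uniformly within $\varepsilon$, on the unit ball, of a sum $\sum_{|S|\le\delta m}F_S(x_S)$.

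### 4.2 Passing through a ReLU Layer

Affine layers preserve unbiasedness, so the difficulty is the ReLU. Averaging $t$ independent copies of an estimator before applying $\sigma$ makes the bias small. However, it multiplies the rate by $t$, and the required $t$ exceeds $1/q$.

We use $t$ heavily overlapping subsamples and cancel their dependence with signed weights. The rate then only doubles, however large $t$ is.

Let $P$ be the Markov chain on subsets in which, at each step, each position independently has its membership redrawn from $\mathrm{Bernoulli}(q)$ with probability $\gamma$. Its stationary law is $\mu_q$. Let $T_\ell$ be the Chebyshev polynomial of degree $\ell$.

**Algorithm 1 (ReLU step).** The input is a rate-$q$ estimator $\varphi$ with $q\le1/2$, and an integer $t\ge2$.

1. Set $\lambda=\lceil\log_2(2t^2)\rceil$, $\gamma=(t\lambda)^{-2}$ and $\ell=t\lambda^2$. Write
$$p(u)=\frac{T_\ell(u/(1-\gamma))}{T_\ell(1/(1-\gamma))}=\sum_{j=0}^{\ell}c_ju^j .$$
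2. For $\kappa\in\{0,\dots,\ell\}^{t-1}$, put $c_\kappa=\prod_i c_{\kappa_i}$. Under $\mathbb E_\kappa$, draw $S_1\sim\mu_q$ and obtain $S_{i+1}$ from $S_i$ by $\kappa_i$ steps of $P$.
3. Add independent random positions to $S_1\cup\dots\cup S_t$ to obtain a set $S^*\sim\mu_{2q}$.
4. With $\bar\varphi=t^{-1}\sum_i\varphi(S_i,x)$, return
$$\psi(S^*,x)=\sum_\kappa c_\kappa\,\mathbb E_\kappa\big[\sigma(\bar\varphi)\mid S^*\big].$$

Lemma 1 shows that step 3 is possible. The law of the sets does not depend on $x$, and each $S_i$ lies in $S^*$. Hence $\psi$ is a rate-$2q$ estimator.

**Proposition 2.** For every $x$, the output of Algorithm 1 satisfies

$$|\mathbb E\psi-\sigma(\mathbb E\varphi)|\le 2t^{-1/2}\,\mathrm{sd}(\varphi),\qquad \mathrm{sd}(\psi)\le e^{18t^3}\,\mathrm{sd}(\varphi).$$

## 5 Applications

The same structure gives results on approximation and computation.

**Corollary 2.** Fix $D\ge2$, $L\ge1$ and $\varepsilon,\delta\in(0,1)$. Let $\mathcal F_n$ be the class of $D$-layer MLPs on $\mathbb R^n$, of any width, with $\prod_j\|W_j\|\le L$. For all sufficiently large $n$:

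1. Every $f\in\mathcal F_n$ is uniformly within $\varepsilon$ of a polynomial of degree at most $\delta n$ on $\{\pm n^{-1/2}\}^n$.
2. There is an algorithm using $e^{\delta n}$ time and samples that, for every distribution of $(x,y)$ with $|x|\le1$ and $|y|\le1$, outputs $\hat f$ with
$$\mathbb E|\hat f(x)-y|\le\inf_{f\in\mathcal F_n}\mathbb E|f(x)-y|+\varepsilon .$$
The expectation on the left includes the training sample.

## 6 Conclusion

At fixed depth and accuracy, a bound on $LR\sqrt m$ gives subexponential sample complexity for deep CTR models, whatever the widths and the user behavior. The exponential cost in robustness bounds comes from enlarging the networks to all Lipschitz functions.

The result is asymptotic. Each additional layer adds an exponential to $m_0$, so the bound is not numerically useful for deep models. We do not claim that the rate inside $o(n)$ is optimal. Whether the distribution-free sample complexity is polynomial in $n$ at fixed accuracy is not settled here.

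## A Preparation

We use the notation of Algorithm 1. On complex $L^2(\mu_q)$, let $\Pi$ be the projection onto constants and let $Q=p(P)$.

**Lemma 1.**

(a) $Q$ is a self-adjoint contraction, $Q1=1$, and $\|Q-\Pi\|\le t^{-2}$.

(b) $\sum_\kappa c_\kappa=1$ and $\sum_\kappa|c_\kappa|\le e^{18t^3}$.

(c) Under each $\mathbb E_\kappa$, positions belong to $\bigcup_iS_i$ independently, with a common probability at most $2q$.

*Proof.* (a) The operator $P$ is the tensor product of the operators $(1-\gamma)I+\gamma\Pi_i$, where $\Pi_i$ averages position $i$. It is therefore self-adjoint, with spectrum in $[0,1-\gamma]$ on the orthogonal complement of the constants. On that interval the numerator of $p$ has absolute value at most $1$. The denominator is at least

$$T_\ell(1+\gamma)\ge\tfrac12(1+\sqrt\gamma)^\ell\ge\tfrac12\,2^{\ell\sqrt\gamma}=2^{\lambda-1}\ge t^2.$$

Also $p(1)=1$.

(b) The first sum is $p(1)^{t-1}=1$. By the Chebyshev recurrence, the absolute coefficients of $T_\ell$ sum to at most $3^\ell$. Since $\gamma\le1/2$, we get $\sum_j|c_j|\le6^\ell$. Finally $\lambda^2\le(2+2\log_2t)^2\le10t$, so $6^{\ell(t-1)}\le6^{10t^3}\le e^{18t^3}$.

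(c) Positions evolve independently. A position in the union either belongs to $S_1$ or is redrawn as present during one of at most $t\ell$ steps. This has probability at most $q+t\ell\gamma q=2q$. ∎

Write $\tilde{\mathbb E}=\sum_\kappa c_\kappa\mathbb E_\kappa$. This signed expectation can have very large total variation. The next estimate does not depend on it.

**Lemma 2.** Let $\varphi$ be a real function of $S$ with mean $b$ and standard deviation $s$. Then

$$|\tilde{\mathbb E}\,\sigma(\bar\varphi)-\sigma(b)|\le2s/\sqrt t .$$

*Proof.* Let $\mathbb E_{\rm ind}$ denote expectation over independent $S_1,\dots,S_t\sim\mu_q$. Fix $\theta\in\mathbb R$, and let $U$ be multiplication by $e^{i\theta(\varphi-b)/t}$. This operator is unitary, and

$$\|U1-1\|=\|U^*1-1\|\le|\theta|s/t .$$

The Markov property, summed with the weights $c_\kappa$, gives

$$\tilde{\mathbb E}\,e^{i\theta\bar\varphi}=e^{i\theta b}\langle1,U(QU)^{t-1}1\rangle .$$

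The same formula with $\Pi$ in place of $Q$ gives $\mathbb E_{\rm ind}e^{i\theta\bar\varphi}$.

Put $\Delta=Q-\Pi$. Then

$$U(QU)^{t-1}-U(\Pi U)^{t-1}=\sum_{j=1}^{t-1}X_j\Delta Y_j,$$

where $X_j=U(\Pi U)^{j-1}$ and $Y_j=U(QU)^{t-1-j}$. Since $\Delta$ is self-adjoint and $\Delta1=0$,

$$\langle1,X_j\Delta Y_j1\rangle=\langle X_j^*1-1,\ \Delta(Y_j1-1)\rangle .$$

For contractions $A_i$, we have $\|A_1\cdots A_r1-1\|\le\sum_i\|A_i1-1\|$. Both $Q$ and $\Pi$ fix $1$. Hence $X_j^*1-1$ and $Y_j1-1$ each have norm at most $\min(2,|\theta|s)$. Lemma 1(a) now gives

$$\big|\tilde{\mathbb E}\,e^{i\theta\bar\varphi}-\mathbb E_{\rm ind}e^{i\theta\bar\varphi}\big|\le t^{-1}\min(4,\theta^2s^2).$$

Use the identity $|u|=\pi^{-1}\int_{\mathbb R}(1-\cos\theta u)\,\theta^{-2}d\theta$ and $\tilde{\mathbb E}1=1$. All expectations are finite sums, so

$$\Big|\tilde{\mathbb E}|\bar\varphi|-\mathbb E_{\rm ind}|\bar\varphi|\Big|\le\frac1{\pi t}\int_{\mathbb R}\frac{\min(4,\theta^2s^2)}{\theta^2}\,d\theta=\frac{8s}{\pi t}.$$

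Moreover $\big|\mathbb E_{\rm ind}|\bar\varphi|-|b|\big|\le s/\sqrt t$. By stationarity, $\tilde{\mathbb E}\bar\varphi=b$. The claim follows from $\sigma(u)=(u+|u|)/2$. ∎

## B Proof of Theorem 2

*Proof of Proposition 2.* Fix $x$. Since $S^*\sim\mu_{2q}$ under every $\mathbb E_\kappa$, we have $\mathbb E\psi=\tilde{\mathbb E}\sigma(\bar\varphi)$. Apply Lemma 2 to each coordinate of $\varphi$ and sum the squares. This proves the bias bound.

Let $b=\mathbb E\varphi$. Because $\sum_\kappa c_\kappa=1$,

$$\psi-\sigma(b)=\sum_\kappa c_\kappa\,\mathbb E_\kappa[\sigma(\bar\varphi)-\sigma(b)\mid S^*].$$

Each conditional expectation has $L^2$ norm at most $(\mathbb E_\kappa|\bar\varphi-b|^2)^{1/2}\le\mathrm{sd}(\varphi)$. Lemma 1(b) gives the bound on $\mathrm{sd}(\psi)$. ∎

*Proof of Theorem 2.* Put $q=\delta/2^k$. Let $\psi_0(S,x)$ have blocks $x_i/q$ for $i\in S$ and zero otherwise. Its mean is $x$, and its standard deviation is at most $s_0|x|$ with $s_0=q^{-1/2}$. Define

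$$t_j=\big\lceil(2ks_{j-1}/\varepsilon)^2\big\rceil,\qquad s_j=e^{18t_j^3}s_{j-1}.$$

Obtain $\psi_j$ by applying Algorithm 1 to $W_j\psi_{j-1}+b_j$ with $t=t_j$.

The affine map increases neither the bias nor the standard deviation, and $\sigma$ is $1$-Lipschitz. By Proposition 2 and induction, $\psi_j$ has rate $2^jq$ and satisfies

$$|\mathbb E\psi_j-h^j(x)|\le(j/k)\,\varepsilon|x|,\qquad \mathrm{sd}(\psi_j)\le s_j|x|.$$

It remains to bound $s_k$. Put $v_j=ks_j/\varepsilon\ge1$. Then $t_j\le5v_{j-1}^2$, so $v_j\le\exp(2251\,v_{j-1}^6)$. The numbers $w_j=14000\,v_j^6$ therefore satisfy $w_j\le e^{w_{j-1}}$. Thus $s_k\le\exp^{(k)}(w_0)$, where $w_0=14000\,k^68^k\delta^{-3}\varepsilon^{-6}$. ∎

*Proof of Corollary 1.* Apply Theorem 2 with $\varepsilon/2$ and $\delta/2$. On the unit ball, $\psi-h(0)$ has $L^2$ norm at most $K+2$. Chernoff's bound gives $\Pr(|S|>\delta m)\le e^{-\delta m/6}$. By Cauchy–Schwarz, the map

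$$h(0)+\mathbb E\big[(\psi-h(0))\,\mathbf 1\{|S|\le\delta m\}\big]$$

is within $\varepsilon/2+(K+2)e^{-\delta m/12}$ of $h$. It has the required form. The error is at most $\varepsilon$ once $m\ge(12/\delta)\log(2(K+2)/\varepsilon)$, which the hypothesis ensures for suitable $C_k$. ∎

## C Generalization Bounds

Say that a space $V$ of real functions *$\tau$-approximates* a vector-valued map if the map is uniformly within $\tau$ of one whose coordinates all lie in $V$.

**Lemma 3.** Let $\beta,\delta\in(0,1)$ and $m_1=\exp^{(k-1)}(C_k(\beta\delta)^{-16})$.

(a) If $m\ge m_1$, there is a space of functions on $[H]^m$, of dimension at most $H^{\delta m/2}$, that $2\beta$-approximates every composition $h\circ u$. Here $h$ is any normalized $k$-layer map, and $u(a)=(u_1(a_1),\dots,u_m(a_m))$ takes values in a unit ball.

(b) If $n\ge m_1$, there is a space spanned by at most $e^{\delta n/2}$ explicit indicator functions that $2\beta$-approximates every normalized $k$-layer map on the unit ball of $\mathbb R^n$.

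*Proof.* For $0<\alpha\le1$ we use

$$\sum_{j\le\alpha m}\binom mj\le(e/\alpha)^{\alpha m}\le e^{2\sqrt\alpha\,m}.$$

(a) Apply Corollary 1 with accuracy $\beta$ and fraction $\alpha=\delta^2/64$. The functions of at most $\alpha m$ items span a space of dimension at most

$$e^{2\sqrt\alpha m}H^{\alpha m}\le H^{4\sqrt\alpha m}=H^{\delta m/2}.$$

(b) Round each coordinate of $x$ toward zero to a multiple of $\beta/\sqrt n$. The result $\tilde x$ lies in the unit ball, and $|h(x)-h(\tilde x)|\le\beta$. Put $\alpha=\delta^2/144$. Apply Corollary 1 with single coordinates as blocks, accuracy $\beta$ and fraction $(\alpha\beta)^2$.

It suffices to count the indicators $\mathbf 1\{\tilde x_S=v\}$ with $|S|\le(\alpha\beta)^2n$. There are at most $(e/\alpha)^{\alpha n}$ such sets $S$. By Cauchy–Schwarz, $(\sqrt n/\beta)\tilde x_S$ is an integer vector of $\ell_1$ norm at most $\alpha n$. The number of such vectors is at most

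$$\binom{2n+\lfloor\alpha n\rfloor}{\lfloor\alpha n\rfloor}\le(3e/\alpha)^{\alpha n}.$$

The product of the two counts is at most $e^{6\sqrt\alpha n}=e^{\delta n/2}$. ∎

**Lemma 4.** Let $\mathcal G$ be a family of functions

$$g=\sum_i\alpha_i\big[\sigma(\langle w_i,h\rangle+b_i)-\sigma(b_i)\big],$$

where $|\alpha|\le1$, the matrix with rows $w_i$ has norm at most $1$, and $|h|\le1$ pointwise. Suppose one space $V$ of dimension at most $r\ge1$ $\tau$-approximates every $h$ that occurs. Then, for any $M$ points $\omega_j$ and independent random signs $\xi_j$,

$$\mathbb E\sup_{g\in\mathcal G}\Big|\frac1M\sum_j\xi_jg(\omega_j)\Big|\le\tau+C\sqrt{\frac{r\log(2M)}M}.$$

*Proof.* Work in the empirical $L^2$ norm $\|\cdot\|_M$. Project each coordinate of $h$ orthogonally onto $V$ to obtain $h'$. Then $\|h'\|_M\le1$, and replacing $h$ by $h'$ changes $g$ by at most $\tau$ in this norm.

The functions $v_i=\langle w_i,h'\rangle$ lie in $V$ and satisfy $\sum_i|\alpha_i|\|v_i\|_M\le1$. By homogeneity, the modified $g$ lies in the absolutely convex hull of

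$$\{\sigma(v+b)-\sigma(b):\ v\in V,\ \|v\|_M\le1,\ b\in\mathbb R\}.$$

These functions have norm at most $1$. Since $|v(\omega_j)|\le\sqrt M$, we may restrict to $|b|\le\sqrt M$. Nets of accuracy $M^{-1/2}$ for $v$ and $b$ have sizes at most $(3\sqrt M)^r$ and $2M+1$. Massart's finite-class bound completes the proof. ∎

Now fix a pattern and define the normalized residual input

$$u=\big(E(a_i)-c_{z_i}\big)_{i\le m}\big/(R\sqrt m),\qquad |u|\le1 .$$

Absorb the centers into the first bias. The logit becomes $b+Bg(u)$, where $b\in\mathbb R$ and $g$ is a normalized MLP with $g(0)=0$. Let $h^{D-2}$ be its hidden layer of index $D-2$.

**Lemma 5.** There are absolute constants $C_1,C_2\ge1$ with the following property. Put $\beta=\varepsilon/(8C_1B)$, and let $\Lambda\ge(2B/\varepsilon)^{C_2}$. Suppose that for each pattern one space of dimension at most $\sqrt\Lambda$, containing the constants, $2\beta$-approximates all the maps $h^{D-2}(u)$ under consideration. Then $N\ge J\Lambda$ implies $\mathbb E\,\mathrm{Gap}\le\varepsilon/2$.

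*Proof.* Condition on the patterns of all samples. The $M$ samples with a given pattern are independent draws from its conditional law.

Clipping $b$ to $[-B-\log M,\ B+\log M]$ changes every loss by at most $1/M$. As a function of the logit, $l-\frac12$ is $\frac14$-Lipschitz and vanishes at zero. Apply symmetrization, the contraction inequality, and Lemma 4 with $h=h^{D-2}(u)-h^{D-2}(0)$. The expected gap within this pattern is at most

$$C_1B\Big(\beta+\Lambda^{1/4}M^{-1/2}\log(2M)\Big).$$

This defines $C_1$. If $M\ge\varepsilon\Lambda/8$ and $C_2$ is large enough, the bound is at most $2C_1B\beta=\varepsilon/4$.

Patterns with $M<\varepsilon\Lambda/8$ hold at most an $\varepsilon/8$ fraction of the sample, and their gaps are at most $1$. Finally, the expected $\ell_1$ distance between the true and empirical pattern frequencies is at most $\sqrt{J/N}\le\varepsilon/8$. The three contributions sum to $\varepsilon/2$. ∎

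*Proof of Theorem 1.* Use Lemma 3 with $k=D-2$ and $\beta$ as in Lemma 5. Both of its spaces contain the constants. For suitable $C_D$, the threshold $m_0$ ensures the size conditions of both lemmas.

In case 1, the space of Lemma 3(a) is independent of the table and the network. Apply Lemma 5 with $\Lambda=H^{\delta m}$.

In case 2, first fix the residuals $E(a)-c_z$ for all pairs $(z,a)$. Lemma 3(b) and Lemma 5 with $\Lambda=e^{\delta dm}$ bound the expected gap, over all centers and networks, by $\varepsilon/2$. This proves the claim for a fixed table. The argument applies to any assignment of residuals of norm at most $R$ to the pairs $(z,a)$.

For learned tables, round each residual to a net of the radius-$R$ ball with accuracy $\varepsilon R/(2B)$. This changes each logit by at most $\varepsilon/2$, and the gap by at most $\varepsilon/4$. There are at most $A=(6B/\varepsilon)^{N_zHd}$ rounded assignments. The gap of each has bounded differences $1/N$. Hence the expected maximum of these gaps is at most

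$$\varepsilon/2+\sqrt{\log A/(2N)}\le3\varepsilon/4 .$$

Adding the rounding error finishes the proof. ∎

## D Proofs of Proposition 1 and Corollary 2

*Proof of Proposition 1.* Embed the two items at $\pm R$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ holds at most an $e^{-m/8}$ fraction of the cube. Greedy selection therefore gives at least $e^{m/8}$ histories at mutual Euclidean distance at least $R\sqrt m$. Every assignment of logits $\pm\frac12$ to them is $L$-Lipschitz and extends to an $L$-Lipschitz function on $\mathbb R^m$.

Draw the history uniformly from this set, and let the label be an independent fair coin. Every predictor has expected loss $\frac12$. Give each history the logit matching its majority training label. Each sample is the only one with its history with probability at least $\frac12$. The expected gap is therefore at least $\frac12\big(\mathrm{sigmoid}(\frac12)-\frac12\big)>0.06$. ∎

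*Proof of Corollary 2.* For part 1, apply Corollary 1 to the last hidden layer with accuracy $\varepsilon/L$, then apply the output layer. On the cube, a function of $x_S$ is a polynomial of degree at most $|S|$.

For part 2, apply Lemma 3(b) with $k=D-1$, $\beta=\varepsilon/(4L)$, and $\delta/C$ in place of $\delta$. Every $f\in\mathcal F_n$ is then uniformly within $\varepsilon/2$ of a space $V$ spanned by $r\le e^{\delta n/C}$ explicit indicators. Draw $Cr/\varepsilon^2$ samples, minimize the empirical absolute error over $V$ by linear programming, and clip the minimizer to $[-1,1]$.

Clipping does not increase the empirical error. The clipped class has pseudo-dimension at most $r$, so its expected uniform deviation is at most $\varepsilon/2$. The expected empirical minimum is at most $\inf_f\mathbb E|f(x)-y|+\varepsilon/2$. This proves the error bound. The running time is polynomial in $r$, $n$ and $1/\varepsilon$, and is at most $e^{\delta n}$ when $C$ and $n$ are large enough. ∎
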